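# Joint Proximal Identification of a Hidden Mediator from Two Conflicting Trials

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu et al. (2026) studied whether unmeasured unblinding explains the conflict between the Meis and PROLONG trials, with injection site reactions and medication prescriptions as proxies. They showed that the direct effect under elimination of unblinding is not identified, and left open the identification of effects that combine one trial's outcome mechanism with the other's unblinding rate. We ask whether two trials can jointly identify a hidden mediator that neither identifies alone. We link the trials only by assuming that the medications have the same additive effect in both. Unblinding rates, prescribing patterns, baseline risks, and the effects of treatment and unblinding may all differ. If the mediator has $k$ states and the medication proxy has at least $k+1$ categories, the full law in both trials is identified for almost every outcome mechanism. This threshold is sharp for every $k$. We also characterize the identified set and all testable implications, give a counting criterion for trials that share their outcome mechanism, and construct a root-$n$ estimator. For binary unblinding, under an explicit rank condition, identification holds if and only if unblinding acts differently in the two trials.

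## 1 Introduction

The Meis trial found that 17-alpha-hydroxyprogesterone caproate (17OHP-C) lowered the risk of recurrent preterm birth by about 19 percentage points, whereas PROLONG found no benefit (Meis et al., 2003; Blackwell et al., 2020). Xu et al. (2026) examined unblinding as an explanation, using the hidden mediation framework of Ghassami et al. (2025). They estimated natural direct effects of $-19.2\%$ and $0.1\%$, with indirect effects near $1\%$ in both trials. They concluded that unblinding, as measured by their proxies, does not appear to account for the conflict.

A comparison of natural direct effects leaves one explanation open. Suppose that, in both trials, the risks under placebo and 17OHP-C are $0.15$ and $0.20$ for blinded participants and $0.65$ and $0.40$ for unblinded participants. Let $80\%$ of each arm be unblinded in Meis and $14\%$ in PROLONG. Both indirect effects are then zero and the natural direct effects are $-19\%$ and $0.8\%$, although unblinding produces the entire conflict. This example is not a fit to the data. It shows the need for the direct effect at each level of unblinding.

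With a measured mediator, such effects can be compared across populations (Rudolph and Díaz, 2022). With a hidden mediator, two approaches are standard. The first assumes that a proxy has the same distribution given the hidden variable in every population (Hui and Walter, 1980; Tsai et al., 2024; Iglesias-Alonso et al., 2025). This is doubtful for prescriptions written in different countries and decades, and in our setting it does not identify the controlled direct effect. The second recovers the full law from three conditionally independent measurements (Kruskal, 1977; Allman et al., 2009; Kuroki and Pearl, 2014; Guo et al., 2025, 2026). Because medications may affect delivery, the outcome cannot serve as the third measurement. Extensions that allow arrows between measurements (Hu and Shum, 2012; Allman et al., 2015) use further conditional independences, and a trial indicator that affects every variable supplies none.

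In this paper, we show that the differences between two trials can themselves identify the mediator. Each trial determines its hidden states only up to mixing, as in Henry et al. (2014). In a mixture of states, the association between medication and outcome is confounded by the mediator, and this confounding generally differs between trials. We therefore search for the populations in which the two trials agree on the effect of medication. The idea is related to invariant causal prediction (Peters et al., 2016), which searches over sets of observed variables. Our main result is that the search almost always returns exactly the hidden states.

## 2 Methods

### 2.1 Setting and Estimands

Let $S\in\{0,1\}$ index the trial, and let $A$ denote assignment, $X$ baseline covariates, and $Y$ the binary outcome. The hidden mediator $M$ has $k\ge2$ states. The proxies $Z$ (reactions) and $W$ (medications) are categorical, and $W$ has $c$ categories. In the primary analysis of Xu et al., $k=2$ and $c=8$. We assume $0<\Pr(S=1\mid X)<1$.

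Following Xu et al., define
$$d_s(m,x)=\mathbb E(Y\mid A=1,M=m,X=x,S=s)-\mathbb E(Y\mid A=0,M=m,X=x,S=s),$$
$$D_{r,j;t}=\mathbb E\Big\{\sum_m d_r(m,X)\Pr(M=m\mid A=0,X,S=j)\,\Big|\,S=t\Big\}.$$
Under their consistency and exchangeability assumptions, $D_{s,s;s}$ is the natural direct effect in trial $s$. The controlled direct effect under elimination of unblinding is $\mathrm{CDE}^M_s=\mathbb E\{d_s(0,X)\mid S=s\}$. They left open the identification of $D_{r,j;t}$ for $r\ne j$.

### 2.2 Statistical Analysis

We condition on $X=x$ and suppress it. Within each trial we assume the conditional independences implied by the causal diagram of Xu et al., positivity, and completeness of both proxies (Assumption 1). Write
$$K_s(m,w)=\Pr(W=w\mid M=m,S=s),\qquad \mu_{s,a}(m,w)=\mathbb E(Y\mid A=a,M=m,W=w,S=s).$$
The only link between the trials (Assumption 2) is
$$\mu_{1,a}(m,w)=\mu_{0,a}(m,w)+\delta_a(m)$$
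for unknown functions $\delta_a$. Thus risk differences between medication categories are shared, though they may depend arbitrarily on $(A,M,X)$. This places no restriction on either trial taken alone, and it allows $d_1$ to differ from $d_0$.

Define the observable matrices
$$P_{s,a}(z,w)=\Pr(W=w\mid Z=z,A=a,S=s),\qquad R_{s,a}(z,w)=\mathbb E\{Y\,I(W=w)\mid Z=z,A=a,S=s\}.$$
Let $H_{s,a}$ be any solution of $P_{s,a}H_{s,a}=R_{s,a}$. Its columns are outcome bridges for $Y\,I(W=w)$; see Schott (2026) for related bridges that retain $W$. Let $\mathcal U_s$ be the set of strictly positive probability vectors in the row space of $P_{s,0}$. For $u\in\mathcal U_s$, put
$$\phi_{s,a}(u,w)=(uH_{s,a})(w)/u(w).$$
This is the risk at medication $w$ in a reweighted population whose medication distribution is $u$. The weights may be negative. The *agreement set* is
$$\mathcal A=\big\{(u_0,u_1)\in\mathcal U_0\times\mathcal U_1:\ \phi_{1,a}(u_1,w)-\phi_{0,a}(u_0,w)\text{ is free of }w\text{ for }a=0,1\big\}.$$
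It depends only on the observed law.

## 3 Results

Each hidden state contributes a point $(K_0(m,\cdot),K_1(m,\cdot))$ to $\mathcal A$. Conversely, any $k$ points of $\mathcal A$ that have valid risks and enclose the observed medication distributions define a model for the data (Theorem 1). This gives the sharp identified set for every estimand and all testable implications of the assumptions.

If $c\ge k+1$, then for every pair $(K_0,K_1)$ and almost every $(\mu_0,\delta)$, the agreement set contains no other points (Theorem 2). The joint law of $(A,Z,M,W,Y)$ is then identified in both trials, including the correspondence between their hidden states. When this holds at almost every $x$, all the effects $D_{r,j;t}$ are identified. To identify $\mathrm{CDE}^M_s$, one need only name the blinded state, for example as the state with fewer reactions in the treated arm of one trial. With $c=k$, identification fails on an open set of models for every $k$ (Theorem 5).

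A special case shows how conflict supplies information. If $K_0=K_1=K$, then
$$K(H_{1,a}-H_{0,a})=\operatorname{diag}(\delta_a)K.$$
The hidden states are eigenvectors of the difference between the trials' bridges, and the discrepancies between the trials are the eigenvalues. Mazaheri et al. (2025) use a related contrast between treatment arms. Theorem 2 does not require a common $K$.

Trials that share their outcome mechanism have $\delta=0$, a case on which a statement about almost every $\delta$ is silent. Identification must then come from differences in prescribing. Theorem 3 defines an integer $\kappa$ from the pattern of $M$–$W$ odds ratios that the trials share. For almost every $\mu_0$, there is one compatible model if $\kappa>0$, finitely many if $\kappa=0$, and a continuum if $\kappa<0$.

For binary unblinding, "almost every" can be replaced by an explicit rank condition (Theorem 4). The model is then identified if and only if the trials differ in at least one of two ways: an odds ratio between unblinding and prescribing, or the effect of unblinding on the outcome at fixed medication.

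If $c\ge2k$ and the trials share no prescribing odds ratio, treatment may even affect prescribing directly (Proposition 1). This removes an exclusion restriction that Xu et al. regard as a principal limitation. Appendix C gives a root-$n$ estimator of $D_{r,j;t}$. It also shows that Assumption 2 lowers the dimension of the set of observed laws by $2k(c-k)$, which is 24 per covariate stratum when $k=2$ and $c=8$.

## 4 Discussion

Differences in clinical practice are usually treated as an obstacle to comparing proximal analyses across trials. If the effect of the medications transports, these differences identify quantities that a perfect replication would not. A conflict can then be separated into differences in covariates, unblinding rates, prescribing, and the outcome mechanism.

The main limitation is Assumption 2. It may fail if confounding by indication or misclassification of medications differs between trials. It is falsifiable, but data cannot confirm it. The results also concern finite mediators and exclude special parameter values, near which estimation will be imprecise. One such value occurs when unblinding affects the outcome only through medication.

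We have not reanalyzed the trials and draw no conclusion about 17OHP-C. Only 65 participants in the Meis analytic sample received any of the medications, so that trial is probably too small for this method. Efficient estimation and continuous mediators remain open.

## Appendix A

### A.1 Additional notation and assumptions

Let $\Pi_{s,a}(z,m)=\Pr(M=m\mid Z=z,A=a,S=s)$ and $F_{s,a}(m,w)=K_s(m,w)\mu_{s,a}(m,w)$. Write $\mu_0=(\mu_{0,0},\mu_{0,1})$ and $\delta=(\delta_0,\delta_1)$, and let $e_m$ be the coordinate vector of state $m$. Statements about almost every parameter refer to Lebesgue measure.

**Assumption 1.** For each $a,s\in\{0,1\}$:

(i) Proxy structure: $W\perp\!\!\!\perp(A,Z)\mid M,S=s$ and $Y\perp\!\!\!\perp Z\mid A,M,W,S=s$.

(ii) Positivity: every value of $(A,Z,M,W,Y)$ has positive probability given $S=s$.

(iii) Completeness: $\Pi_{s,a}$ and $K_s$ have rank $k$.

Part (i) follows from the diagram of Xu et al., but is slightly stronger than their two displayed independence conditions. The rank condition on $K_s$ replaces, and implies, their assumption that an outcome bridge exists.

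**Assumption 2.** There are functions $\delta_a$ such that $\mu_{1,a}(m,w)=\mu_{0,a}(m,w)+\delta_a(m)$ for all $a,m,w$.

A *model* is a pair of laws satisfying both assumptions. It is *identified* if every model with the same observed law differs from it only by a relabeling of $M$ that is common to both trials.

By Assumption 1(i),
$$P_{s,a}=\Pi_{s,a}K_s,\qquad R_{s,a}=\Pi_{s,a}F_{s,a}.\tag{1}$$
By (iii), $P_{s,a}$ and $K_s$ have the same row space, so $k$ is observable. Since $K_s$ has full row rank, $H_{s,a}$ exists. Since $\Pi_{s,a}$ has full column rank, every choice satisfies $K_sH_{s,a}=F_{s,a}$.

Each $u_s\in\mathcal U_s$ equals $v_sK_s$ for a unique $v_s\in\mathbb R^k$, whose entries sum to one. Define the signed posterior $p_s(w)\in\mathbb R^k$ by
$$p_s(m\mid w)=v_s(m)K_s(m,w)/u_s(w).$$
Then $\phi_{s,a}(u_s,w)=\langle p_s(w),\mu_{s,a}(\cdot,w)\rangle$. Under Assumption 2, the difference $\phi_{1,a}(u_1,w)-\phi_{0,a}(u_0,w)$ equals
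$$G_a(w)=\langle p_1(w)-p_0(w),\,\mu_{0,a}(\cdot,w)\rangle+\langle p_1(w),\delta_a\rangle.\tag{2}$$
For any reference category $w_0$, the set $\mathcal A$ is defined by the $2(c-1)$ equations
$$G_a(w)-G_a(w_0)=0,\qquad a\in\{0,1\},\ w\ne w_0.\tag{3}$$
The $k$ *true points* $v_0=v_1=e_m$ solve (3). We call a model *regular* if there are no other solutions and the derivative of (3) in $(v_0,v_1)$ is injective at each true point.

### A.2 The identified set and testable implications

**Theorem 1.** An observed law with positive cell probabilities arises from a model with $k$ states if and only if:

(i) For each $s$, the matrices $P_{s,0}$ and $P_{s,1}$ have a common row space of dimension $k$, and $H_{s,0},H_{s,1}$ exist.

(ii) There are $k$ points $(u_0^m,u_1^m)\in\mathcal A$ such that all $\phi_{s,a}(u_s^m,w)$ lie in $(0,1)$, and every row of $P_{s,a}$ is a convex combination of the $u_s^m$ with positive weights.

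The compatible models correspond one-to-one to the ordered $k$-tuples in (ii), through $K_s(m,\cdot)=u_s^m$ and $\mu_{s,a}(m,w)=\phi_{s,a}(u_s^m,w)$. In particular, a model is identified if $\mathcal A$ has exactly $k$ points.

*Proof.* Given a model, Section A.1 gives (i) and shows that the true points satisfy (ii) and the stated formulas. These determine $K_s$ and $\mu_{s,a}$, and (1) then determines $\Pi_{s,a}$.

Conversely, assume (i) and (ii). For $u$ in the row space of $P_{s,a}$, the vector $uH_{s,a}$ does not depend on the choice of $H_{s,a}$. Define $K_s$ and $\mu_{s,a}$ by the stated formulas, and let $\Pi_{s,a}$ contain the convex weights. Then $P_{s,a}=\Pi_{s,a}K_s$, so both factors have rank $k$, and
$$\Pi_{s,a}F_{s,a}=\Pi_{s,a}K_sH_{s,a}=R_{s,a}.$$
Draw $(A,Z)$ from its observed law, and then draw $M$, $W$, and $Y$ from $\Pi$, $K$, and $\mu$ using independent errors. This reproduces the observed law and satisfies Assumption 1. Membership in $\mathcal A$ gives Assumption 2.

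Finally, the points in (ii) are distinct because $K_s$ has rank $k$. If $|\mathcal A|=k$, the tuple is therefore unique up to order. ∎

### A.3 Identification from two trials

We use the fiber dimension theorem for semialgebraic sets (van den Dries, 1998, Chapter 4, Section 1) in the following form. Let $E\subset\mathcal V\times\mathbb R^N$ be semialgebraic, with $\dim\mathcal V\le n_0$. Suppose that its fiber over each $v\in\mathcal V$ has codimension at least $n_1$ in $\mathbb R^N$. Then $\dim E\le N+n_0-n_1$. Consequently, the fiber over almost every point of $\mathbb R^N$ is empty if $n_1>n_0$, and finite if $n_1=n_0$.

Let $I$ be a set of at least two states and $J$ a nonempty set of categories. Call $I\times J$ *concordant* if the odds ratio
$$\frac{K_s(m,w)K_s(m',w')}{K_s(m',w)K_s(m,w')}$$
is the same in both trials for all $m,m'\in I$ and $w,w'\in J$.

**Theorem 2.** Let $c\ge k+1$. For every $(K_0,K_1)$ allowed by Assumption 1 and almost every $(\mu_0,\delta)$, the model is regular, and hence identified.

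*Proof.* For fixed $(v_0,v_1)$, the equations (3) are linear in $(\mu_0,\delta)$. We divide the candidates other than the true points into finitely many semialgebraic sets, according to
$$J=\{w:p_0(w)=p_1(w)\}.$$
On each set, we show that the rank of (3) exceeds the dimension of the set.

*Case 1: $J$ is empty.* These candidates form a set of dimension at most $2(k-1)$. By (2), equation $(a,w)$ has a nonzero coefficient on $\mu_{0,a}(\cdot,w)$, which appears in no other equation. The rank in $\mu_0$ is therefore $2(c-1)>2(k-1)$.

*Case 2: $J$ is nonempty.* Take $w_0\in J$. For $w\in J$ and every $m$,
$$\frac{v_0(m)K_0(m,w)}{u_0(w)}=\frac{v_1(m)K_1(m,w)}{u_1(w)}.\tag{4}$$
Thus $v_0$ and $v_1$ have a common support $I$, and $v_1$ determines $v_0$ because both sum to one. If $|I|=1$, the candidate is a true point. Otherwise, (4) shows that $I\times J$ is concordant. The candidates with given $(I,J)$ form a set of dimension at most $|I|-1$.

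As in Case 1, the equations with $w\notin J$ have rank $2(c-|J|)$ in $\mu_0$. Those with $w\in J$ involve only $\delta$:
$$\langle p_1(w)-p_1(w_0),\delta_a\rangle=0.$$
The rows of $K_1$ are linearly independent, so its submatrix on $I\times J$ has rank at least $|I|-(c-|J|)$. The vectors $p_1(w)$, $w\in J$, arise from this submatrix by nonzero row and column scalings. Their differences therefore span a space of dimension at least $|I|-(c-|J|)-1$. Counting both arms, the rank of (3) is at least
$$2(c-|J|)+2\{|I|-(c-|J|)-1\}=2(|I|-1)>|I|-1.$$
By the dimension theorem, only the true points solve (3) for almost every $(\mu_0,\delta)$.

*The derivative.* Perturb the true point $e_m$ in a unit direction $(\xi_0,\xi_1)$, where each $\xi_s$ sums to zero. The derivative $\dot p_s(w)$ sums to zero and has entries
$$\dot p_s(m'\mid w)=\xi_s(m')K_s(m',w)/K_s(m,w),\qquad m'\ne m.$$
The linearized equations are (2)–(3) with $\dot p_s$ in place of $p_s$. Let $J=\{w:\dot p_0(w)=\dot p_1(w)\}$. If $J$ is empty, the directions have dimension at most $2k-3$ and the rank is $2(c-1)$.

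If $J$ is nonempty, $\xi_0$ and $\xi_1$ have the same nonempty support outside $m$, which we write as $I\setminus\{m\}$ with $m\in I$. Again $\xi_1$ determines $\xi_0$ and $I\times J$ is concordant. These directions have dimension at most $|I|-2$. Dividing the columns of the submatrix of $K_1$ by their entries in row $m$ preserves its rank. The differences $\dot p_1(w)-\dot p_1(w_0)$ thus obey the same rank bound as in Case 2, and the total rank is at least $2(|I|-1)$. Hence, for almost every $(\mu_0,\delta)$, no unit direction solves the linearized equations. ∎

### A.4 Identification when the trials share an outcome mechanism

Define
$$\kappa=\min\{2(c-|J|)-|I|+1:\ I\times J\text{ is concordant}\}.$$
If the trials share no odds ratio between two distinct states and two distinct categories, every concordant set has $|J|=1$, and $\kappa>0$. For $k=2$, a single differing odds ratio gives $\kappa>0$, and otherwise $\kappa=-1$.

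**Theorem 3.** Let $c\ge k+1$, and fix $K_0$, $K_1$, and $\delta$. For almost every $\mu_0$:

(i) If $\kappa>0$, the model is regular.

(ii) If $\kappa=0$, only finitely many models share its observed law.

(iii) If $\kappa<0$ and each $\delta_a$ is constant in $m$, a continuum of models share its observed law, and $d_s(m_0)$ varies along this continuum for some state $m_0$.

*Proof.* For (i) and (ii), repeat the proof of Theorem 2 with $\delta$ fixed, so that the equations are affine in $\mu_0$. Case 1 is unchanged. In Case 2, retain only the equations with $w\notin J$. Their rank is $2(c-|J|)\ge|I|-1+\kappa$, while the candidates have dimension at most $|I|-1$. The same rank bound applies to the derivative. The dimension theorem and Theorem 1 give both claims.

For (iii), choose a concordant $I\times J$ with $|I|-1>2(c-|J|)$. Fix $m_0\in I$ and $w_0\in J$, and put
$$\ell_s(m,w)=\frac{K_s(m,w)K_s(m_0,w_0)}{K_s(m_0,w)K_s(m,w_0)}.$$
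Join $m\in I\setminus\{m_0\}$ to the pair $(a,w)$ whenever $\ell_0(m,w)\ne\ell_1(m,w)$. No pair with $w\in J$ has an edge, so $I\setminus\{m_0\}$ has fewer neighbors than elements. Let $B$ be a minimal subset with this property. By Hall's marriage theorem, $B$ with one element removed can be matched into its neighbors. Hence $B$ has exactly $|B|-1$ neighbors, and a matching covers them.

For $b\in\mathbb R^B$ near zero, put $b_{m_0}=1$ and define
$$v_s\ \propto\sum_{m\in B\cup\{m_0\}}\frac{b_m}{K_s(m,w_0)}\,e_m.$$
Then $p_s(m\mid w)\propto b_m\ell_s(m,w)$. If $(a,w)$ is not a neighbor of $B$, then $p_0(w)=p_1(w)$ and $G_a(w)=\delta_a$. This includes $w=w_0$. The remaining $|B|-1$ equations in (3) have Jacobian entries at $b=0$ equal to
$$\{\ell_1(m,w)-\ell_0(m,w)\}\{\mu_{0,a}(m,w)-\mu_{0,a}(m_0,w)\}.$$
The entries on edges vary independently with $\mu_0$. The matching thus makes a maximal minor a nonzero polynomial, and the Jacobian has full row rank for almost every $\mu_0$. The implicit function theorem gives a smooth curve in $\mathcal A$ through the true point $e_{m_0}$. If $|B|=1$, no equations remain and the curve is immediate.

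Replacing that true point by a nearby point on the curve preserves the strict inequalities in Theorem 1(ii). The new state has direct effect $\sum_m v_s(m)d_s(m)$. The curve does not depend on $\mu_{0,a}(\cdot,w_0)$, and these parameters move the $d_s(m)$ freely. The derivative of the direct effect along the curve is therefore nonzero for almost every $\mu_0$. ∎

### A.5 An explicit criterion for binary unblinding

For $M\in\{0,1\}$, define vectors in $\mathbb R^2$, indexed by arm:
$$\Delta(w)=\big(\mu_{0,a}(1,w)-\mu_{0,a}(0,w)\big)_a,\qquad \epsilon=\big(\delta_a(1)-\delta_a(0)\big)_a.$$
The effect of unblinding at medication $w$ is $\Delta(w)$ in trial 0 and $\Delta(w)+\epsilon$ in trial 1. Writing $\pi_s(w)=p_s(1\mid w)$, equations (3) say that, for some $\lambda\in\mathbb R^2$,
$$\{\pi_1(w)-\pi_0(w)\}\Delta(w)+\pi_1(w)\epsilon=\lambda\quad\text{for all }w.\tag{5}$$

**Theorem 4.** Suppose that $\Delta(w)\ne0$ for all $w$, and that the four functions $w\mapsto K_1(m,w)\Delta_a(w)$ are linearly independent. The model is identified if and only if $\epsilon\ne0$ or some $M$–$W$ odds ratio differs between the trials.

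*Proof.* Let $(v_0,v_1)$ solve (5). Take the determinant of each side with $\Delta(w)$ and multiply by $u_1(w)$:
$$v_1(1)K_1(1,w)\det\{\epsilon-\lambda,\Delta(w)\}=v_1(0)K_1(0,w)\det\{\lambda,\Delta(w)\}.$$
Linear independence gives $v_1(1)(\epsilon-\lambda)=0$ and $v_1(0)\lambda=0$.

If $v_1=e_0$, then $\pi_1=0$ and $\lambda=0$, so (5) gives $\pi_0=0$. If $v_1=e_1$, then $\pi_1=1$ and $\lambda=\epsilon$, so $\pi_0=1$. These are the true points. Any other solution has $\epsilon=\lambda=0$, and hence $\pi_0=\pi_1$. By (4), all odds ratios then agree. This proves sufficiency.

Conversely, suppose that $\epsilon=0$ and all odds ratios agree. Then $K_1(1,w)/K_1(0,w)=\gamma K_0(1,w)/K_0(0,w)$ for a constant $\gamma>0$. Every positive pair with $v_0(1)/v_0(0)=\gamma v_1(1)/v_1(0)$ has $\pi_0=\pi_1$ and solves (5). Such pairs lie arbitrarily close to the true points, so Theorem 1 gives a continuum of models. ∎

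### A.6 Allowing treatment to affect the medication proxy

**Proposition 1.** In Assumption 1, weaken $W\perp\!\!\!\perp(A,Z)\mid M,S$ to $W\perp\!\!\!\perp Z\mid A,M,S$, with arm-specific matrices $K_{s,a}$ of rank $k$. Suppose that Assumption 2 holds and $c\ge2k$. Suppose also that, within each arm, the trials share no odds ratio between two distinct states and two distinct categories. For every $\delta$ and almost every $\mu_0$, the full law in each arm is identified up to a relabeling common to both trials.

*Proof.* Fix $a$, and define the agreement set using only that arm's row spaces and equations. As in Theorem 1, the states of any compatible model are $k$ distinct points of this set, and they determine the law in that arm. In the proof of Theorem 2, the only possibilities are now $|J|=0$ and $|J|=1$. In both, the rank in $\mu_{0,a}$ is $c-1$, while the candidates have dimension at most $2k-2<c-1$. ∎

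To align the arms, it suffices that a known ordering, such as the frequency of reactions, labels the states in each arm of one trial.

## Appendix B

### B.1 Failure of identification without Assumption 2

The following applies the mixing argument of Henry et al. (2014). It shows that the failure exhibited by Xu et al. in one example occurs whenever the direct effect varies with $M$.

**Proposition 2.** Under Assumption 1 alone, suppose $d_r(m)\ne d_r(m')$. Then $d_r(m)$ is not identified, even if $K_0=K_1$ is assumed. Without that restriction, the integrand of $D_{r,j;t}$ is not identified for $j\ne r$.

*Proof.* Let $Q$ be the identity matrix with row $m$ replaced by $(1-\eta)e_m+\eta e_{m'}$. In both arms of trial $r$, replace $(\Pi,K,F)$ by $(\Pi Q^{-1},QK,QF)$. For small $\eta$, this preserves (1) and Assumption 1. It adds $\eta\{d_r(m')-d_r(m)\}$ to $d_r(m)$, and leaves the other values of $d_r$ and the other trial unchanged. Applying $Q$ in both trials preserves $K_0=K_1$. ∎

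### B.2 Failure of identification with $k$ categories

**Theorem 5.** For every $k\ge2$ and $c=k$, there is a nonempty open set of models that are not identified. The competing models have different values of $d_0$.

*Proof.* Label states and categories $0,\dots,k-1$. We construct an extra solution of (3) at a boundary value of $K$ and then perturb it. In both trials, let
$$K(0,\cdot)=\frac{(3,1,1,\dots,1)}{k+2},\qquad K(1,\cdot)=\frac{(1,3,1,\dots,1)}{k+2},\qquad K(m,w)=I(w=m)\ \text{ for }m\ge2.$$
Take $v_0=\frac14e_0+\frac34e_1$ and $v_1=\frac12e_0+\frac12e_1$. Both $u_s$ are positive, and the posteriors of state 1 are
$$\pi_0=(\tfrac12,\tfrac9{10},\tfrac34,\dots,\tfrac34),\qquad \pi_1=(\tfrac14,\tfrac34,\tfrac12,\dots,\tfrac12).$$
Set $\mu_{0,a}(0,w)=\frac12$ and $\delta_a(0)=0$. In the notation of Section A.5, for small $\eta>0$ set
$$\Delta_0=\eta(-2,0,-1,\dots,-1),\qquad \Delta_1=\eta(0,10,3,\dots,3),\qquad \epsilon=\eta(1,3).$$
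Substitution gives $G_a(w)=3\eta/4$ for all $a$ and $w$, so (3) holds.

We show that the Jacobian of (3), with $w_0=0$, is nonsingular at this solution. First vary the log odds of state 1 in $v_0$ and in $v_1$. The derivative of $\pi_s(w)$ is $\pi_s(w)\{1-\pi_s(w)\}$, so the two equations with $w=1$ have derivative
$$\eta\begin{pmatrix}-1/2&3/8\\-9/10&15/8\end{pmatrix},$$
whose determinant is $-3\eta^2/5$.

Next, for $m\ge2$, moving $v_s$ toward $e_m$ changes $\phi_{s,a}(u_s,w)$ only at $w=m$. The rate of change is $\{\mu_{s,a}(m,m)-\phi_{s,a}(u_s,m)\}/u_s(m)$. Choose $\mu_{0,a}(m,m)$ and $\delta_a(m)$ so that the numerators, as vectors indexed by $a$, equal $(\eta,0)$ for $s=0$ and $(0,\eta)$ for $s=1$. Set the remaining entries of $\mu_0$ to $\frac12$. The Jacobian is then block triangular with nonsingular $2\times2$ diagonal blocks. For small $\eta$, all risks lie in $(0,1)$.

Choose $\Pi_{s,a}$ of rank $k$, with rows in the interior of the simplex whose vertices are $v_s$ and the $e_m$ with $m\ne1$. By the implicit function theorem, the extra solution persists for all nearby parameters. These include an open set on which $K_0$ and $K_1$ are positive. On that set, replacing state 1 by the extra solution gives a second tuple satisfying Theorem 1(ii).

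At the starting point, $d_0(0)=0$ and $d_0(1)>0$, so the replacement halves $d_0(1)$. The two models therefore have different direct effects throughout a neighborhood. ∎

## Appendix C

### C.1 Smoothness and the number of restrictions

Let $\theta$ collect $\Pr(A,Z\mid S)$, $\Pi$, $K$, $\mu_0$, and $\delta$ in one covariate stratum. Let $\zeta(\theta)=(\zeta_0,\zeta_1)$ be the cell probabilities of $(A,Z,W,Y)$ in the two trials. Let $\chi(\theta)$ be the integrand of $D_{r,j;t}$, which is smooth and invariant under relabeling.

**Proposition 3.** The derivative of $\zeta$ is injective at every regular $\theta$. For any compact set $\Theta$ of regular parameters, there is a smooth, compactly supported function $\Phi$ such that $\Phi\{\zeta(\theta)\}=\chi(\theta)$ on $\Theta$.

*Proof.* Consider a tangent direction along which $\dot\zeta=0$. Differentiating (1) and using the rank conditions gives
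$$\dot K_s=\Xi_sK_s,\qquad \dot\Pi_{s,a}=-\Pi_{s,a}\Xi_s,\qquad \dot F_{s,a}=\Xi_sF_{s,a},\tag{6}$$
for unique $k\times k$ matrices $\Xi_s$ with zero row sums. Hence $\dot\mu_{s,a}(m,w)$ is the derivative of $\phi_{s,a}$ at $v_s=e_m$ along row $m$ of $\Xi_s$. Differentiating Assumption 2 shows that these rows solve the linearized equations (3). Regularity gives $\Xi_0=\Xi_1=0$, so the direction is zero.

Thus $\zeta$ has a smooth left inverse on a neighborhood of each $\theta^*\in\Theta$. By compactness and identification, every $\theta\in\Theta$ with $\zeta(\theta)$ close enough to $\zeta(\theta^*)$ has a relabeling in that neighborhood. Composing $\chi$ with the left inverse defines $\Phi$ locally. A finite partition of unity over $\zeta(\Theta)$ combines these local functions. ∎

Under Assumption 1 alone, every pair $(\Xi_0,\Xi_1)$ with zero row sums is possible in (6), so the kernel has dimension $2k(k-1)$. Assumption 2 removes $2k(c-1)$ parameters and, at regular points, removes the kernel. For $c\ge k+1$, it therefore lowers the dimension of the set of observed laws by $2k(c-k)$.

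### C.2 Estimation and inference

Treat the pooled data as $n$ independent and identically distributed observations, of which $n_t$ come from trial $t$. Let $C$ be the vector of cell indicators of $(A,Z,W,Y)$, and write
$$\zeta_s(x)=\mathbb E(C\mid X=x,S=s),\qquad \rho_s(x)=\Pr(S=s\mid X=x).$$
Estimate these probabilities by cross-fitting with a fixed number of equal folds (Chernozhukov et al., 2018). With $\nabla_s$ denoting the gradient in $\zeta_s$, define
$$\widehat T_i=I(S_i=t)\Phi\{\widehat\zeta(X_i)\}+\sum_sI(S_i=s)\frac{\widehat\rho_t(X_i)}{\widehat\rho_s(X_i)}\nabla_s\Phi\{\widehat\zeta(X_i)\}^{\top}\{C_i-\widehat\zeta_s(X_i)\},$$
and $\widehat D_{r,j;t}=n_t^{-1}\sum_i\widehat T_i$. Let $T_i$ be the same expression evaluated at the true functions.

**Proposition 4.** Suppose that the stratum parameters lie almost surely in the set $\Theta$ used to construct $\Phi$. Suppose that $\rho_s$ and $\widehat\rho_s$ are bounded away from zero, and that both nuisance errors are $o_p(n^{-1/4})$ in $L^2$. Then $\sqrt n(\widehat D_{r,j;t}-D_{r,j;t})$ is asymptotically normal with mean zero and variance
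$$\mathbb E\big[\{T-I(S=t)D_{r,j;t}\}^2\big]\big/\Pr(S=t)^2.$$

*Proof.* Given the training data, $\mathbb E(\widehat T-T\mid X)$ equals
$$\rho_t\{\Phi(\widehat\zeta)-\Phi(\zeta)+\nabla\Phi(\widehat\zeta)^{\top}(\zeta-\widehat\zeta)\}+\sum_s\Big(\frac{\rho_s\widehat\rho_t}{\widehat\rho_s}-\rho_t\Big)\nabla_s\Phi(\widehat\zeta)^{\top}(\zeta_s-\widehat\zeta_s).$$
By Taylor's theorem and the Cauchy–Schwarz inequality, its mean is
$$O\big(\|\widehat\zeta-\zeta\|_2^2+\|\widehat\zeta-\zeta\|_2\|\widehat\rho-\rho\|_2\big)=o_p(n^{-1/2}).$$
Also, $\widehat T$ is Lipschitz in the nuisance values, so the conditional variance of $\widehat T-T$ is $o_p(1)$. Chebyshev's inequality within each fold gives $\sum_i(\widehat T_i-T_i)=o_p(\sqrt n)$. Finally, $T-I(S=t)D_{r,j;t}$ is bounded and has mean zero, so the central limit theorem and Slutsky's lemma give the result. ∎
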